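# Learning Multilinear and Arithmetic Meanings from a Single Value on Long Random Numerals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constraint-based grammars whose rules compute numbers, when the learner sees only a sentence and its exact value. Suppose that the numerals in the sentence are independent, random and polynomially long. We show that one value then reveals the function computed by the sentence, with high probability and in polynomial time, in two settings. The first is any integer multilinear semantics of polynomial dimension over a context-free or tree-adjoining grammar of bounded rank, with round numerals (random digits followed by a random number of zeros). The second is any expression in $+,-,\times,\div$ that uses each numeral at most once, with ordinary numerals of random length. We also give a learnability theorem. If each word carries a numeral of either kind, every grammar in Chomsky normal form with almost any bilinear semantics is PAC-learnable in polynomial time from positive sentence–value pairs, under any distribution on derivations of bounded length.

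## 1 Introduction

Formal guarantees for learning syntax together with semantics usually depend on rich annotation. The learner for Lexicalized Well-Founded Grammars (Muresan and Rambow, 2007; Muresan, 2012) receives phrases with their categories and semantic representations, including a representative example for every rule. At the end of her paper, Muresan (2012) observes that a much cheaper signal also constrains the search: the value 1 for the string $5-3-1$ selects the left-recursive rule for subtraction. In this paper we ask how much can be learned efficiently from such values *alone*.

In semantic parsing this is called learning from denotations (Clarke et al., 2010; Liang et al., 2011). Pasupat and Liang (2016) identify two obstacles: there are exponentially many logical forms, and wrong ones may give the right answer. Their remedies are dynamic programming over intermediate denotations, which can be exponentially numerous, and further annotation on fictitious inputs. For arithmetic, deciding whether some expression has a given value is NP-complete (Alcock et al., 2020).

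We show that both obstacles disappear for large classes of meanings when values are exact and the numerals are random and polynomially long.

1. A multilinear function computed with vectors of polynomial dimension along an unknown constituent tree can be recovered from one value on round numerals (Theorem 1). This covers tensor-based composition in the style of Coecke et al. (2010), with integer coefficients and word vectors that are affine in the numerals.
2. A read-once expression in the four arithmetic operations can be recovered from one value on numerals generated digit by digit, as in Muresan's grammar (Theorem 2).
3. When each word carries a numeral, every grammar in Chomsky normal form with a generic bilinear semantics is polynomially learnable, together with its bracketings and meanings (Theorem 3). No categories or representative examples are given, and the grammar may be ambiguous.

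The first two results hold for every function in the class, and recover the meaning of one sentence. The third recovers a grammar, and is a formal instance of semantic bootstrapping (Pinker, 1984). Earlier polynomial learners from positive data use trees (Sakakibara, 1992) or restrict the syntax and the distribution (Clark, 2006).

Read-once formulas and multiplicity automata are known to be learnable with queries (Bshouty et al., 1995; Beimel et al., 2000; Habrard and Oncina, 2006). These algorithms evaluate the same function at many chosen points, whereas a corpus typically contains a sentence once. The closest single-example results concern *linear* functions (Lagarias and Odlyzko, 1985; Frieze, 1986; Gamarnik and Zadik, 2018). To our knowledge, Theorems 1 and 2 are the first single-example results for their classes, whose members can have exponentially many monomials.

Our method makes the one value act as a teacher who supplies counterexamples in a fixed order, a kind of teacher studied by Ibarra and Jiang (1991). We borrow three tools: isolation by random weights (Mulmuley et al., 1987; Klivans and Spielman, 2001; Agrawal et al., 2015), interpolation from maximal submatrices (Goreinov and Tyrtyshnikov, 2001; Oseledets and Tyrtyshnikov, 2010), and basis reduction (Lenstra et al., 1982).

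## 2 Grammars with Values

We use attribute grammars with synthesized attributes (Knuth, 1968).

**Definition 1.** *A grammar with values is a grammar in which some terminals carry a numeral (a positive integer) and each nonterminal carries a vector of rationals. Each rule has a constraint that computes the mother's value from the values and numerals of its daughters. The start symbol has a scalar value. The* meaning *of a derivation is the function $f(x_1,\dots,x_n)$ that maps its numerals, listed from left to right, to the value at its root.*

| Rule | Constraint |
|---|---|
| $E\to E+T \mid E-T$ | $v=v_1\pm v_2$ |
| $T\to T\times F\mid T\div F$ | $v=v_1v_2^{\pm1}$ |
| $E\to T,\quad T\to F,\quad F\to(E)\mid\text{numeral}$ | $v=v_1$ |

Figure 1: The expression grammar of Muresan (2012), with values.

We write $[n]=\{1,\dots,n\}$ and $x^S=\prod_{i\in S}x_i$. For a multilinear polynomial $f$, the coefficient of $x^S$ is $f_S$, and we identify the monomial with the set $S$. Logarithms are to base 10.

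### 2.1 Properties and Assumptions for Learning from Values

**1) Examples.** A derivation is chosen arbitrarily, and its numerals are then drawn independently. The learner sees the sentence and the exact value $y=f(x)$.

**2) Random numerals.** Let $k\ge1$ be geometric with mean $L$, so that each value of $k$ has probability at most $1/L$. A *dense* numeral is a uniform $k$-digit integer. It is what the rules $N\to D\mid N\,D$ generate when the second has probability $1-1/L$ and the first digit is nonzero. A *round* numeral is $m\cdot10^k$, where $m$ is an independent uniform $\ell$-digit integer. For both kinds, and any real interval $Y$ of length $|Y|$,

$$\Pr[\log x\in Y]\le(|Y|+2)/L.\tag{1}$$

For dense numerals, counting the $k$-digit integers with logarithm in $Y$ also gives

$$\Pr[\log x\in Y\mid k]\le3|Y|+2\cdot10^{-k}.\tag{2}$$

**3) Long numerals are necessary.** On numerals of at most $k$ digits, the $2^{n-1}$ expressions $x_1\pm\dots\pm x_n$ take at most $2n10^k$ values. Identifying most of them from one value therefore needs $k=\Omega(n)$. Giving all $2^n$ monomials different orders of magnitude would need exponentially many digits. We use polynomially many.

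**4) Width.** Let $\mathcal I$ be a known family of subsets of $[n]$, the possible constituents. An *$\mathcal I$-tree* is a binary tree with nodes in $\mathcal I$, root $[n]$ and singleton leaves, in which each inner node is the disjoint union of its daughters. Let $M_I(f)$ be the matrix with rows $a\subseteq I$, columns $b\subseteq[n]\setminus I$ and entries $f_{a\cup b}$. We say that $f$ has *width* at most $d$ if some $\mathcal I$-tree has $\operatorname{rank}M_I(f)\le d$ at every node $I$.

A *network of dimension $d$* on a tree computes a vector with at most $d$ coordinates at each node. It applies an affine function of $x_i$ at leaf $i$, a bilinear map at each inner node, and a final linear form at the root. Its output has width at most $d$.

Suppose that a grammar has values in $\mathbb Z^d$, at most $r$ arguments per constraint (rank $r$), and integer constraints that are affine in each argument. Append a constant coordinate, absorb unary rules and subtrees without numerals, and binarize with tensor products. Each meaning then has a network of dimension $(d+1)^r$. Its coefficients have polynomially many digits in the sizes of the grammar and the derivation. For context-free grammars, $\mathcal I$ is the family of intervals. For tree-adjoining grammars of bounded rank, it consists of unions of boundedly many intervals. In both cases $|\mathcal I|$ is polynomial in $n$.

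**5) The value as a teacher.** Each algorithm below compares $y$ with $h(x)$ for a hypothesis $h$, reads the largest term of the discrepancy, and generalizes $h$. The main difficulty is that $h$ depends on $x$, yet one term must dominate in every round.

### 2.2 Search Space for Multilinear Meanings

Fix a multilinear $f$ of width at most $d$, with integer coefficients bounded by $10^q$ in absolute value, where $q\ge1$. Let $x_i=m_i10^{k_i}$ be round numerals. Put $k(S)=\sum_{i\in S}k_i$, and give $S$ the *weight*

$$\omega(S)=k(S)+\sum_{i\in S}2^{-i}.$$

Distinct sets have distinct weights. The *leading* monomial of a polynomial is its heaviest one, and it also maximizes $k(S)$.

Give the entry $(a,b)$ of a matrix $M=M_I(g)$ the weight $\omega(a\cup b)$. We run Gaussian elimination from $R_0=M$. The $r$-th *pivot* $(a_r,b_r)$ is the heaviest nonzero entry of $R_{r-1}$. We set $R_r=R_{r-1}-u_rv_r$, where $u_r$ is column $b_r$ of $R_{r-1}$ and $v_r$ is row $a_r$ divided by the pivot entry. There are $\operatorname{rank}M$ pivots. With $A_r=\{a_1,\dots,a_r\}$ and $B_r=\{b_1,\dots,b_r\}$, the residual is the Schur complement

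$$R_r=M-M(\cdot,B_r)\,M(A_r,B_r)^{-1}M(A_r,\cdot).\tag{3}$$

**Lemma 1.** *(i) The pivots have decreasing weights, and those of weight at least $\tau$ depend only on the entries of weight at least $\tau$. (ii) Among the nonsingular $r\times r$ submatrices, $M(A_r,B_r)$ uniquely maximizes the total weight of its rows and columns.*

*Proof.* The vector $u_r$ vanishes on rows heavier than $a_r$, and $v_r$ vanishes on columns heavier than $b_r$. So step $r$ changes only entries $(a,b)$ with $\omega(a)\le\omega(a_r)$ and $\omega(b)\le\omega(b_r)$. The change is computed from the entries $(a,b_r)$, $(a_r,b)$ and $(a_r,b_r)$, none of which is lighter than $(a,b)$. The step also clears row $a_r$ and column $b_r$ permanently. Part (i) follows by induction.

Write $M=UV$, where $U$ has columns $u_j$ and $V$ has rows $v_j$. Then $M(A_r,B_r)$ is a product of two triangular matrices with nonzero diagonals, so it is nonsingular. If $M(A,B)$ is any nonsingular $r\times r$ submatrix, the Cauchy–Binet formula gives a set $X$ of $r$ indices with $U(A,X)$ and $V(X,B)$ nonsingular. A nonzero term of $\det U(A,X)$ matches each $a\in A$ with some $j\in X$ such that $\omega(a)\le\omega(a_j)$, and likewise for $B$. The total weight is thus at most $\sum_{j\in X}\omega(a_j\cup b_j)\le\sum_{j\le r}\omega(a_j\cup b_j)$. Equality forces $X=[r]$, $A=A_r$ and $B=B_r$. □

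We now define a hypothesis $h_\tau$ for each threshold $\tau$ not exceeding the leading weight of $f$. Let $F$ consist of the terms of $f$ of weight at least $\tau$. By Lemma 1(i), $M_I(f)$ and $M_I(F)$ have the same pivots of weight at least $\tau$. Let $A_I$ and $B_I$ be the rows and columns of these pivots, and call $I$ *narrow* if $|A_I|\le d$.

Since $f$ has width at most $d$, some $\mathcal I$-tree has only narrow nodes. Choose one by a fixed dynamic program whose input is the family of narrow sets. At each node $I$, with $M=M_I(F)$, define

$$\pi_I(a,\cdot)=M(a,B_I)\,M(A_I,B_I)^{-1}\in\mathbb Q^{A_I}\qquad(a\subseteq I).$$

**Definition 2.** *The hypothesis $h_\tau$ is the following network on the chosen tree. Leaf $I=\{i\}$ computes $\pi_I(\emptyset,\cdot)+x_i\pi_I(\{i\},\cdot)$. An inner node $I$ maps the pair of basis vectors indexed by $a_1\in A_{I_1}$ and $a_2\in A_{I_2}$ to $\pi_I(a_1\cup a_2,\cdot)$. The final form maps $a$ to $F_a$. The search space consists of $0$ and all the $h_\tau$.*

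Let $\Delta$ be the product of the determinants $\det M(A_I,B_I)$ over the tree, with $\Delta=1$ for the hypothesis $0$. Every minor involved has absolute value at most $d!\,10^{qd}$. By Cramer's rule, for each hypothesis $h$ the polynomial $\Delta(f-h)$ has integer coefficients bounded by $10^H$, for a known integer $H=O(nd(q+\log d))$.

**Lemma 2.** *The polynomials $h_\tau$ and $f$ agree on all monomials of weight at least $\tau$.*

*Proof.* If $\pi_I(a,a')\neq0$, then by Cramer's rule replacing row $a'$ by row $a$ keeps $M(A_I,B_I)$ nonsingular. Hence $\omega(a')\ge\omega(a)$ by Lemma 1(ii). The residual (3) for $A_I,B_I$ vanishes on all entries of weight at least $\tau$. So whenever $\omega(a\cup b)\ge\tau$,

$$F_{a\cup b}=\sum_{a'\in A_I}\pi_I(a,a')\,F_{a'\cup b},$$

and each $a'\cup b$ with a nonzero multiplier again has weight at least $\tau$. Start from $F_S$ with $\omega(S)\ge\tau$, and apply this identity at every node, daughters before mothers. The resulting sum is the coefficient of $x^S$ in $h_\tau$. □

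**Lemma 3.** *Given $\tau$ and a network for a polynomial $g$ that agrees with $f$ on all monomials of weight at least $\tau$, we can compute $h_\tau$ in polynomial time.*

*Proof.* We first find the leading monomial of any network, adapting the basis computation of Raz and Shpilka (2005). At a node $I$, each $a\subseteq I$ has a coefficient vector. Call $a$ *basic* if its vector is outside the span of the vectors of heavier subsets, or equivalently of heavier basic subsets. The number of basic sets is at most the dimension. By bilinearity, $a_1\cup a_2$ can be basic only if $a_1$ and $a_2$ are. So the basic sets are found bottom-up, by scanning these unions in order of decreasing weight. Once the final form is composed into the root, the only basic set there is the leading monomial. There is none if the polynomial is zero.

Now take any $I\in\mathcal I$, which need not be a node of the tree of $g$. Suppose that the first $r\le d$ pivots of $M=M_I(g)$ are known. By (3), the residual has coefficients

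$$g_S-\sum_{a\in A_r,\,b\in B_r}g_{(S\cap I)\cup b}\;\big(M(A_r,B_r)^{-1}\big)_{b,a}\;g_{a\cup(S\setminus I)}.$$

The map $S\mapsto g_{(S\cap I)\cup b}$ is the coefficient function of a network on the tree of $g$: at each leaf $i\notin I$, replace both coefficient vectors by that of $b\cap\{i\}$. The same holds for $S\mapsto g_{a\cup(S\setminus I)}$. Pointwise products and sums of coefficient functions are realized by tensor products and direct sums of networks. So the residual has a network of polynomial size, and its leading monomial is the next pivot.

We thus obtain the first $d+1$ pivots of every $M_I(g)$, or all of them if there are fewer. By Lemma 1(i), they give the narrow sets and their $A_I,B_I$. Each required entry of $F$ is either a coefficient of $g$ or zero, according to its weight. □

The next lemma handles the dependence of the hypotheses on the numerals.

**Lemma 4.** *There are bounds $K,K'$, polynomial in $|\mathcal I|$ and $d$, with the following properties. (i) The search space has at most $K+2$ elements. (ii) For any integer $\Gamma\ge1$, with probability at least $1-2nK'\Gamma/L$, every hypothesis $h\ne f$ satisfies $k(S)\ge k(S')+\Gamma$, where $S$ is the leading monomial of $f-h$ and $S'$ is any other monomial of $f-h$.*

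*Proof.* For each $I$, list the first $d+1$ pivots of $M_I(f)$, or all of them if there are fewer. Let $A_I^+$ and $B_I^+$ be their rows and columns. Call $a\cup b$ *critical* if $b\in B_I^+$ for some $I$ and one of the following holds:

- $a\in A_I^+$;
- $I$ is a singleton and $a\subseteq I$;
- $a=a_1\cup a_2$ with $a_j\in A_{I_j}^+$, where $I_1,I_2\in\mathcal I$ partition $I$.

There are at most $K=O(|\mathcal I|^2d^3)$ critical sets. The construction of $h_\tau$ consults only the pivot lists and critical entries of $F$. So for fixed $f$, it is determined by the lists and by which critical sets have weight at least $\tau$. This proves (i).

Now let $k_i$ vary, with the other exponents fixed. The total weight of an $r\times r$ submatrix is an affine function of $k_i$ with slope in $\{0,\dots,r\}$. The slope of the unique maximizer in Lemma 1(ii) is nondecreasing in $k_i$, and it determines that maximizer. Hence $(A_r,B_r)$ changes at most $r$ times. The range of $k_i$ therefore splits into at most $1+|\mathcal I|(d+1)^2$ intervals on which all the pivot lists are constant.

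On one such interval, the critical sets containing $i$ keep their relative order, and so do the other critical sets. A threshold thus cuts them in at most $(K+1)^2$ ways. Over all $k_i$ and all $\tau$, at most

$$K'=1+\big(1+|\mathcal I|(d+1)^2\big)(K+1)^2$$

hypotheses occur, and this collection does not depend on $k_i$.

Suppose that $h,S,S'$ violate (ii), and take $i$ in exactly one of $S,S'$. The maxima of $k(\cdot)$ over the monomials of $f-h$ with and without $i$ then differ by less than $\Gamma$. For a fixed $h$ and fixed other exponents, this happens for fewer than $2\Gamma$ values of $k_i$. A union bound over $i$ and the $K'$ hypotheses proves (ii). □

Set $J=H+n\ell+1$.

**Algorithm 1** `Multilinear`$(x,y)$

1. Set $h\leftarrow0$.
2. While $z=\Delta\,(y-h(x))$ is nonzero:
   - (a) Scale $|z|$ by a power of ten into $[10^J,10^{J+1})$, and round it to the nearest integer $Z$.
   - (b) Set $S\leftarrow\{i: m_i\text{ divides }Z\}$, and let $c$ be the integer nearest to $z/x^S$.
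   - (c) Apply Lemma 3 to $g=h+(c/\Delta)x^S$ and $\tau=\omega(S)$. Set $h\leftarrow h_\tau$ and update $\Delta$.
3. Return $h$.

**Theorem 1.** *Let $f$ be multilinear, of width at most $d$, with integer coefficients bounded by $10^q$. Let the numerals be round, with $\ell\ge\mathrm{poly}(n,d,q,1/\delta)$ and $L\ge\mathrm{poly}(|\mathcal I|,d,q,\ell,1/\delta)$ for suitable fixed polynomials. Given $\mathcal I,d,q,\ell,x$ and $f(x)$, with probability at least $1-\delta$ Algorithm 1 returns a network of dimension $d$ that computes $f$, in time polynomial in $|\mathcal I|$, $d$, $q$ and the length of $x$.*

*Proof.* Put $\Gamma=3J+n$. If $L\ge4nK'\Gamma/\delta$, the conclusion of Lemma 4(ii) fails with probability at most $\delta/2$.

Let $W_i=10^{J+1}\prod_{j\ne i}m_j$. This number is independent of $m_i$ and has at most $4n\ell$ distinct prime factors. Any integer $t\ge1$ divides $m_i$ with probability at most $2/t$. Since $\log p/(p-1)$ decreases in $p$, summing over the primes $p$ gives

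$$\mathbb E\big[\log\gcd(m_i,W_i)\,\big|\,W_i\big]\le2\sum_{p\mid W_i}\frac{\log p}{p-1}=O(\log^2(n\ell)).$$

If $m_i$ divides $cW_i$ for some $0<|c|\le10^H$, then $\log\gcd(m_i,W_i)\ge\ell-1-H$. By Markov's inequality, this happens for some $i$ with probability $O(n\log^2(n\ell))/(\ell-1-H)$. That is at most $\delta/2$ once $\ell$ exceeds a suitable polynomial. Assume that neither failure occurs.

Let $h\neq f$ be in the search space, and let $cx^S$ be the leading term of $\Delta(f-h)$. Then

$$z=10^{k(S)}(c\,m^S+\eta),\qquad 1\le|c\,m^S|\le10^{J-1},\qquad|\eta|\le2^n10^{J-1-\Gamma}<10^{-2J-1}.$$

So $z\ne0$, and step (a) gives exactly $Z=10^j|c|m^S$ for some $1\le j\le J+1$. If $i\in S$, then $m_i$ divides $Z$. If $i\notin S$, then $Z$ divides $cW_i$, so $m_i$ does not divide $Z$. Step (b) therefore finds the correct $S$ and $c$.

The polynomial $g$ has a network of dimension $d+1$ and agrees with $f$ on weights at least $\omega(S)$, so step (c) computes $h_\tau$. By Lemma 2, either $h_\tau=f$ or the leading weight of the difference has strictly decreased. No hypothesis is repeated, and by Lemma 4(i) the algorithm reaches $f$ within $K+2$ rounds. Each hypothesis is built from minors of truncations of $f$, so bit lengths do not accumulate across rounds. □

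### 2.3 Search Space for Arithmetic Meanings

We now allow division, dense numerals and any order of the operands. Let $f$ be built with $+,-,\times,\div$ from $x_1,\dots,x_n$, each used at most once.

By flattening nested sums and products, we write $f$ as a *term* $\pm g_1^{e_1}\cdots g_m^{e_m}$, where each $e_j=\pm1$ and at least one $e_j$ is $+1$. Each factor $g_j$ is a variable or a sum of at least two terms, and no summand has the form $\pm(\text{sum})$. Consequently:

$$\text{a summand with a sum among its factors has at least two factors.}\tag{4}$$

Given $x$, each node $u$ has a signed *lead* monomial $\lambda(u)$. A variable is its own lead. The lead of a term is $\pm\prod_j\lambda(g_j)^{e_j}$. The lead of a sum is that of its *dominant* summand, the one whose lead has the largest absolute value at $x$, with ties going to the left. The other summands are *minor*. By moving signs outward, we may assume that dominant summands have sign $+$.

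The *heads* are the root and the minor summands. The *block* of a head is the set of variables in its lead. Blocks are nonempty and disjoint. A sum $s$ *belongs* to the nearest head $Q$ above it. Let $\sigma(s)=\pm1$ be the product of the exponents on the path from $Q$ to $s$. Up to sign, $\lambda(s)^{\sigma(s)}$ is the restriction of $\lambda(Q)$ to a nonempty set $V(s)$ of variables. For a minor summand $P$ of $s$, we call $Q$ the *parent* of $P$ and define

$$\rho(P)=\sigma(s)\,\rho(Q)\,\lambda(P)/\lambda(s),\qquad\rho(\text{root})=1.$$

A set of heads that contains the root and is closed under parents defines a hypothesis, obtained by deleting all other minor summands. These hypotheses form a distributive lattice with bottom $\lambda(\text{root})$ and top $f$. We climb one of its maximal chains. Put $D(P)=-\log|\rho(P)(x)|$.

**Lemma 5.** *With probability at least $1-n^3(2\Gamma+2)/L$, any two distinct heads satisfy $|D(P)-D(P')|\ge\Gamma$.*

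*Proof.* Name the two heads so that $P$ is not above $P'$. Then $P$ is minor. Take $x_i$ in the block of $P$ and $x_j$ in the block of $P'$, so that $x_j$ lies outside $P$. There are at most $n^3$ choices of $i$, $j$ and a summand $P$ containing $x_i$. Fix one, and fix all numerals except $x_i$.

Consider the values of $x_i$ for which $P$ is minor and has $x_i$ in its block. All of them give the same leads outside $P$, and none of those leads involves $x_i$. Hence $P'$ and $D(P')$ are constant. Inside $P$, the dominant choices on the path to $x_i$ are forced, and the others do not depend on $x_i$. So $D(P)$ is a constant plus or minus $\log x_i$, with a fixed sign. Now apply (1). □

Assume the conclusion of Lemma 5, with $\Gamma$ at least a large constant times $n^2$. List the heads as $P_0,P_1,\dots$ by increasing $D$. Parents precede their children. Let $h_t$ be the hypothesis that keeps $P_0,\dots,P_t$. We write $\approx$ for equality at $x$ up to a factor $1+O(n^210^{-\Gamma})$.

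**Lemma 6.** *We have $y\approx h_0$, and $y/h_{t-1}-1\approx\rho(P_t)$ for $t\ge1$. Moreover, $h_t$ can be constructed in polynomial time from the signed monomials $h_0,\rho(P_1),\dots,\rho(P_t)$.*

*Proof.* Comparing a minor summand $P$ of $s$ with its parent gives $|\lambda(P)/\lambda(s)|\le10^{-\Gamma}$. By induction, in every hypothesis each node equals its lead up to a factor $1+O(n10^{-\Gamma})$, since each minor summand below it contributes $O(10^{-\Gamma})$ to the logarithm of the ratio. In particular $y\approx h_0$.

Adding $P_t$ to its sum $s$ changes $s$ by the relative amount $\lambda(P_t)/\lambda(s)$. A relative change $\theta=O(10^{-\Gamma})$ in a factor with exponent $e$ changes its term by the relative amount $e\theta$. The same change in a summand $P'$ of $s'$ changes $s'$ by the relative amount $\theta\lambda(P')/\lambda(s')$. Each of these three statements holds up to a factor $1+O(n10^{-\Gamma})$. Following the path to the root gives $h_t/h_{t-1}-1\approx\rho(P_t)$. Now $y/h_{t-1}=\prod_{u\ge t}h_u/h_{u-1}$, and all later $\rho(P_u)$ are smaller than $\rho(P_t)$ by a factor of at least $10^\Gamma$. This proves the estimate.

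For the construction, let $Q$ be the parent of $P_t$. The variables of $\rho(P_t)$ that are absent from $h_{t-1}$ form the block of $P_t$, and they give $\lambda(P_t)$ up to sign. The remaining factor is $\mu=\rho(Q)/\lambda(s)$, up to sign. It involves only the blocks of $Q$ and its ancestors. It does involve the block of $Q$. This is clear if $Q$ is the root, and otherwise $V(s)$ is a proper subset of that block by (4). So $Q$ is the lowest known head whose block meets $\mu$.

From $\rho(Q)/\mu$ we get $\lambda(s)$ and $V(s)$. Comparison with $\lambda(Q)$ gives $\sigma(s)$, and the sign of $\rho(P_t)$ then gives the sign of $P_t$. By (4), distinct sums belonging to $Q$ have disjoint or strictly nested sets $V(s)$, and they are nested exactly as these sets are. A sum that retains no minor summand dissolves into the surrounding product. So the data found so far determine every sum of $h_t$, with its position, exponent and summands. □

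It remains to recognize a monomial from its approximate value. We apply the method of Lagarias and Odlyzko (1985) and Frieze (1986) to logarithms.

**Lemma 7.** *Let the numerals be dense and let $\Gamma$ be even. Except with probability $n\Gamma/L+2^{O(n^2)}10^{-\Gamma/2}$, a polynomial-time procedure recovers $e$ from every rational $\theta=\pm(1+\eta)\prod_ix_i^{e_i}$ with $e\in\{-2,\dots,2\}^n$ and $|\eta|\le10^{-\Gamma/2}$.*

*Proof.* Let $M=10^{\Gamma/2}$. Compute an integer $t_0$ within 1 of $M\log|\theta|$, and integers $t_i$ within 1 of $M\log x_i$. Consider the integer lattice of vectors $(b_0,\dots,b_n,\sum_ib_it_i)$. The choice $b=(1,-e)$ gives a vector of norm at most $5n$. The algorithm of Lenstra et al. (1982) finds in polynomial time a nonzero vector at most $2^{n/2}$ times as long as the shortest one. Its norm is thus at most $B=5n2^{n/2}$.

For this vector, put $a_i=b_i+b_0e_i$ for $i\ge1$. Then

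$$|a_i|\le3B,\qquad\Big|\sum_ia_i\log x_i\Big|\le(n+3)B/M.$$

Except with probability $n\Gamma/L$, all numerals have at least $\Gamma$ digits. Given such lengths, (2) and a union bound over at most $(6B+1)^n$ vectors show that some nonzero integer vector $a$ satisfies these inequalities with probability at most $2^{O(n^2)}/M$. This event does not refer to $\theta$. Outside it we have $a=0$, so $b=b_0(1,-e)$ with $b_0\neq0$, which gives $e$. □

**Theorem 2.** *Let $f$ be built with $+,-,\times,\div$ from $x_1,\dots,x_n$, each used at most once and in any order. Let the numerals be dense, with $L\ge Cn^3(n^2+\log(1/\delta))/\delta$ for an absolute constant $C$. With probability at least $1-\delta$, the value $f(x)$ is defined and an expression for $f$ can be computed in polynomial time from $\delta$, $x$ and $f(x)$.*

*Proof.* Take an even $\Gamma$ that is a large constant multiple of $n^2+\log(1/\delta)$, up to rounding. Lemmas 5 and 7 then fail with total probability at most $\delta$. Otherwise every node is close to its nonzero lead, so $f(x)$ is defined. The exponents of $h_0$ and of each $\rho(P)$ lie in $\{-2,\dots,2\}$. Apply Lemma 7 to $y$ to obtain $h_0$. While $y\ne h_{t-1}(x)$, apply it to $y/h_{t-1}(x)-1$, and build $h_t$ by Lemma 6. The sign of each monomial is the sign of the number being read. There are at most $n$ heads, and the process stops exactly when all have been added. □

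Theorems 1 and 2 place no condition on how sentences are chosen. Using them with failure probability $\delta/m$ turns a corpus of $m$ values into a corpus of $m$ meanings. Under their assumptions, any polynomial learner that works from arbitrary circuits for the meanings therefore also works from values.

### 2.4 Learnability Theorem

Muresan's Category Principle assumes that the categories of phrases are given. We now show that for almost every bilinear semantics, a refinement of the categories can be computed from sentence values.

**Definition 3.** *A* bilinear grammar *is a context-free grammar in Chomsky normal form in which every word carries a numeral. A binary rule $r$ has the constraint $v=\kappa_r(v_1+\alpha_r)(v_2+\beta_r)+\gamma_r$. A lexical rule $r$ has the constraint $v=\kappa_rx+\gamma_r$. The parameters are rational, and $\kappa_r\ne0$.*

Every rational operation that is affine in each argument and has a nonzero $v_1v_2$ coefficient takes this form. Below, all derivations begin at the start symbol.

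The *slot* of a node $u$ is its mother's rule together with the side on which $u$ lies. The root has a slot of its own. The *offset* $o_u$ is the mother's $\alpha$ for a left daughter, her $\beta$ for a right daughter, and $0$ at the root. If $u$ uses rule $r$, its *shift* is $t_u=\gamma_r+o_u$. Its *signature* is

$$\chi_u=\kappa_r\,t_{u_1}t_{u_2}/t_u\quad\text{if $u$ has daughters $u_1,u_2$},\qquad\chi_u=\kappa_r/t_u\quad\text{if $u$ is lexical}.$$

A bilinear grammar is *transparent* if, across all derivations, shifts are nonzero and nodes with equal signatures have the same rule and the same slot.

**Lemma 8.** *Take any grammar in Chomsky normal form with $p$ rules, and draw its parameters independently and uniformly from $\{1,\dots,10^q\}$. It is transparent with probability at least $1-18p^810^{-q}$.*

*Proof.* All shifts are positive. Regard a signature as a rational function of the parameters. Its factor $\kappa_r$ identifies the rule. If the denominator $\gamma_r+o_u$ does not cancel, it identifies the slot. If it cancels, then either $o_u=\alpha_r$ and the surviving shift contains $\beta_r$, or $o_u=\beta_r$ and the surviving shift contains $\alpha_r$. So different pairs of rule and slot give different rational functions.

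There are at most $3p^4$ such functions, and equality of two of them is a polynomial equation of degree at most 4. By the Schwartz–Zippel lemma, each equation holds with probability at most $4\cdot10^{-q}$. A union bound finishes the proof. □

**Lemma 9.** *Consider a derivation with $n$ words and nonzero shifts, whose parameters have numerators and denominators bounded by $10^q$. Let the numerals be dense or round. Except with probability $O(n^5q/L)$, its tree, its signatures and its root shift can be computed in polynomial time from $q$, $x$ and $y$.*

*Proof.* Let $C_u$ be the product of the $\kappa$'s in the subtree at $u$, and let $C=C_{\rm root}$. Put $c_u=t_u/C_u$ and $W_u=(v_u+o_u)/C_u$, where $v_u$ is the value at $u$. Then

$$W_u=W_{u_1}W_{u_2}+c_u\ \text{ at binary nodes},\qquad W_u=x_i+c_u\ \text{ at lexical nodes},\qquad y=C\,W_{\rm root}.$$

The signatures are $c_{u_1}c_{u_2}/c_u$ and $1/c_u$ respectively, and the root shift is $Cc_{\rm root}$. So it suffices to find the tree, $C$ and the $c_u$. These are nonzero rationals with numerators and denominators at most $10^H$, where $n\le H=O(nq)$.

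Let $\Gamma$ be a large constant multiple of $H$. By (1), except with probability $O(n^4\Gamma/L)$, the numbers $\log x^I$ are pairwise at least $\Gamma$ apart as $I$ ranges over the intervals, including the empty one.

Order the nodes by increasing $x^{I_u}$, where $I_u$ is the span of $u$. Daughters precede mothers. Let $h_j$ be the value obtained by setting $c_u=0$ at all nodes after the $j$-th. Then $h_0=Cx^{[n]}$, and $h_j$ depends only on $C$ and on the spans and constants of the first $j$ nodes. If $u$ is the $j$-th node, then

$$h_j/h_{j-1}=1+\epsilon_u,\qquad\epsilon_u=c_u/(W_u-c_u).$$

Here $W_u-c_u$ equals $x^{I_u}$ times the product of $1+\epsilon_{u'}$ over the proper descendants $u'$ of $u$. By induction, $|\epsilon_u|\le2\cdot10^{H-\Gamma}$. Since later spans have products larger by a factor of at least $10^\Gamma$,

$$y/x^{[n]}=C(1+\eta_0),\qquad y/h_{j-1}-1=\frac{c_u}{x^{I_u}}(1+\eta_j),\qquad|\eta_0|,|\eta_j|=O(n10^{2H-\Gamma}).$$

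As $10^{-H}\le|c_u|\le10^H$, the magnitude of $y/h_{j-1}-1$ singles out $I_u$ among all intervals. We obtain $C$, and then each $c_u$ in turn, with error less than $10^{-2H}/2$. Continued fractions recover them exactly. □

**Algorithm 2** `Learn`

1. Decode each example by Lemma 9, and label each node with its signature.
2. For each binary node, add the rule $\chi\to\chi_1\chi_2$ with constraint $v=\chi v_1v_2+1$.
3. For each lexical node with word $a$, add $\chi\to a$ with constraint $v=\chi x+1$.
4. For each root with shift $t$, add $S\to\chi$ with constraint $v=tv_1$, where $S$ is a new start symbol.

**Theorem 3 (Learnability Theorem).** *Let $G$ be a transparent bilinear grammar with at most $p$ rules, whose parameters have numerators and denominators bounded by $10^q$. Let $\mathcal D$ be any distribution on its derivations with at most $n$ words. Let the numerals be dense or round, with $L\ge\mathrm{poly}(p,q,n,1/\varepsilon,1/\delta)$ for a suitable fixed polynomial. Given $q$ and $O(p^8\varepsilon^{-1}\log(2p/\delta))$ independent sentence–value pairs, with probability at least $1-\delta$ Algorithm 2 builds in polynomial time a grammar $G'$ such that:*

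1. *every derivation of $G'$ has the string, bracketing and meaning of some derivation of $G$;*
2. *with probability at least $1-\varepsilon$, a derivation drawn from $\mathcal D$ has the string, bracketing and meaning of some derivation of $G'$.*

*Proof.* A rule added by the algorithm is determined by a slot and at most seven rules of $G$: those of a node, its daughters and its granddaughters. So there are at most $R=O(p^8)$ possible rules. Take $m=\lceil(R/\varepsilon)\ln(2R/\delta)\rceil$ examples. If $L$ is at least a large constant times $mn^5q/\delta$, all are decoded correctly except with probability $\delta/2$.

By transparency, each signature determines a rule and a slot of $G$, and hence a shift. Take a derivation of $G'$, remove its start rule, and replace each signature by its rule. Each local tree was observed in a derivation of $G$. Therefore adjacent rules are compatible, each node occupies the slot named by its label, and its label equals its signature. The result is a derivation of $G$ with the same string and bracketing.

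In that derivation, $U_u=(v_u+o_u)/t_u$ satisfies $U_u=\chi_uU_{u_1}U_{u_2}+1$ at binary nodes and $U_u=\chi_ux+1$ at lexical nodes. The value at the root is $t_{\rm root}U_{\rm root}$. These are the constraints of $G'$, so the meanings agree. This proves the first claim.

Except with probability $R(1-\varepsilon/R)^m\le\delta/2$, the sample contains every rule that a random derivation yields with probability at least $\varepsilon/R$. The derivations that need a missing rule then have total probability at most $\varepsilon$. Every other derivation, labeled with its signatures and given its start rule, is a derivation of $G'$ with the same meaning. □

Some condition on the semantics is needed. If every rule merely multiplies its arguments, values say nothing about syntax. The task then includes PAC learning of acyclic finite automata, which is cryptographically hard (Kearns and Valiant, 1994). Associativity also limits what values say about the grammar in Figure 1, which lies outside Theorem 3. Theorem 2 gives the meanings of its sentences, but no value separates $(x_1+x_2)+x_3$ from $x_1+(x_2+x_3)$.

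## 3 Conclusions

We showed that one exact value on long random numerals can replace a logical form. This holds for multilinear meanings of polynomial width on round numerals, and for read-once arithmetic on dense numerals. For transparent bilinear grammars, values also replace trees and categories, and they give distribution-free polynomial learning from positive examples.

Our bounds on numeral length are polynomials of high degree, well above the linear lower bound, so the algorithms are not practical as they stand. We leave open whether Theorem 1 holds for dense numerals, and whether Theorems 1 and 2 hold when all numerals have the same length.
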